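# A Short Proof of the Conditional Bridge Theorem for Stochastic Interpolants in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic interpolants were recently extended to function-valued data by Yu, OuYang, Horwood and Hernández-Lobato. Their main theorem states that a conditional bridge SDE reproduces the conditional laws of the interpolant. Its proof, like the standard finite-dimensional one, derives a transport equation and then turns it into a Fokker–Planck equation by Gaussian integration by parts. We prove the theorem under its original hypotheses with neither step. Removing from the interpolant the variance that the Wiener process would supply changes its characteristic function by an explicit factor, and the product rule then gives the Fokker–Planck equation. Separately, the same construction shows that the theorem's Fokker–Planck hypothesis can be dropped whenever the denoiser coefficient is integrable at time zero.

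## 1 Introduction

Stochastic interpolants (SIs; Albergo et al., 2025) build a generative model by prescribing a random path between two distributions and then sampling from an SDE with the same one-time laws. Yu et al. (2026) carried this construction to Hilbert spaces, where the data may be solutions of a PDE and Lebesgue densities are unavailable. Their framework rests on their Theorem 2, which we call the *conditional bridge theorem*. It says that the SDE started at a source point has the law of the interpolant conditioned on that point.

The usual proof of such a statement has three parts. One derives a transport equation for the interpolant. One relates the denoiser to a second-order term by Gaussian integration by parts, which in finite dimensions is Tweedie's formula for the score. Finally, one adds and subtracts that term. Yu et al. carry out the second part coordinate by coordinate in an eigenbasis of the noise covariance.

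We replace all three parts by one differentiation. The idea is to differentiate along a different path through the same point, chosen so that its velocity is already the random variable whose conditional mean defines the drift. This path comes from the variance splitting used in DDIM sampling (Song et al., 2021; Wang & Yu, 2025).

**Contributions.** (i) We prove the conditional bridge theorem for all the schedules, couplings and covariances in its original statement, using only the characteristic function of a real Gaussian variable to handle the interpolant (Theorem 2); and (ii) as a supplement not needed for (i), we use the same path to construct a weak solution with the correct laws, without any regularity of the drift (Theorem 3).

## 2 Preliminaries

### 2.1 Stochastic Interpolants and Conditional Bridges

Let $H$ be a real separable Hilbert space, $C$ a positive-definite trace-class covariance operator on $H$, and $\varepsilon>0$. We use $C$-Wiener processes and weak solutions as in Da Prato & Zabczyk (2014).

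**Definition 1** (Yu et al., 2026). Let $(x_0,x_1)$ be any coupling of laws $\mu_0,\mu_1$ on $H$, and let $z\sim\mathrm N(0,C)$ be independent of it. The *stochastic interpolant* is
$$x_t=\alpha(t)x_0+\beta(t)x_1+\gamma(t)z,\qquad t\in[0,1].$$
Here $\alpha,\beta\in C^1([0,1])$ are non-negative, with $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=0$. The function $\gamma$ is continuous on $[0,1]$, vanishes at both ends, and is positive and $C^1$ on $(0,1)$.

**The Conditional Bridge.** Put
$$c(t)=\dot\gamma(t)-\frac{\varepsilon}{\gamma(t)},\qquad v_t=\dot\alpha(t)x_0+\dot\beta(t)x_1+c(t)z .$$
Let $f(t,x_0,x)$ be any jointly Borel version of $\mathbb E[v_t\mid x_0,\,x_t=x]$. With $W$ a $C$-Wiener process, the *conditional bridge SDE* (CB-SDE) is
$$\mathrm dX_t=f(t,x_0,X_t)\,\mathrm dt+\sqrt{2\varepsilon}\,\mathrm dW_t,\qquad X_0=x_0. \tag{1}$$

**Conditioning on the Source.** Defining $f$ as an ordinary conditional expectation presupposes $\mathbb E[\|x_1\|\mid x_0]<\infty$. This is implicit in Yu et al., and we use no other moment of the data. From now on we fix $x_0$ outside a $\mu_0$-null set, condition everything on it, and omit it from $f$. We write $\mu_{t|0}$ for the resulting law of $x_t$. Then $M:=1+\|x_1\|+\|z\|$ is integrable, and for almost every $t$,
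$$f(t,x_t)=\mathbb E[v_t\mid x_t]. \tag{2}$$

### 2.2 The Fokker–Planck Equation in Hilbert Spaces

**Test Functions.** Fix $\bar t\in(0,1)$. The test space of Yu et al. is spanned by the real and imaginary parts of
$$u(t,x)=\phi(t)e^{i\langle x,h(t)\rangle},\qquad \phi\in C^1([0,\bar t]),\quad h\in C^1([0,\bar t];H).$$
By linearity we work with $u$ itself. Set $q(t)=\langle Ch(t),h(t)\rangle$. Since $D_xu=iu\,h$ and $D_x^2u=-u\,h\otimes h$, the Kolmogorov operator of (1) is
$$\mathcal Lu=D_tu+\langle f,D_xu\rangle+\varepsilon\operatorname{Tr}(CD_x^2u)=D_tu+i\langle f,h\rangle u-\varepsilon q\,u. \tag{3}$$

**Solutions.** A solution of the Fokker–Planck equation is a weakly continuous curve of probability measures $(\rho_t)_{t\in[0,\bar t]}$ with $\rho_0=\delta_{x_0}$ such that, for every test function $u$ and almost every $t$,
$$\frac{\mathrm d}{\mathrm dt}\int u(t,x)\,\rho_t(\mathrm dx)=\int\mathcal Lu(t,x)\,\rho_t(\mathrm dx). \tag{4}$$
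It is understood that, on compact subintervals of $(0,\bar t]$, the function $\mathcal Lu$ is $\rho_t(\mathrm dx)\,\mathrm dt$-integrable and the integral on the left is absolutely continuous.

Yu et al. introduce (4) as the equation satisfied by the laws of $X_t$, so their hypothesis that it is *uniquely solvable* presupposes this integrability for those laws. We read the hypothesis in the same way.

## 3 Conditional Bridges through Variance Splitting

### 3.1 The Conditional Bridge Theorem

Between times $t$ and $s>t$, the noise in (1) supplies covariance $2\varepsilon(s-t)C$. We subtract this amount from the interpolant and define
$$y^t_s=\alpha(s)x_0+\beta(s)x_1+\sqrt{\gamma(s)^2-2\varepsilon(s-t)}\;z . \tag{5}$$
For $t\in(0,1)$ we have $\gamma(t)>0$, so this is a $C^1$ path for $s$ in a two-sided neighbourhood of $t$. At $s=t$ it passes through $x_t$ with velocity $v_t$.

**Theorem 2** (Yu et al., 2026, Theorem 2). *Assume that, for every $\bar t\in(0,1)$ and $\mu_0$-almost every $x_0$, the CB-SDE has a solution on $[0,\bar t]$ that is unique in law, and that its Fokker–Planck equation is uniquely solvable. Then, for $\mu_0$-almost every $x_0$, the solution started at $x_0$ satisfies $X_t\sim\mu_{t|0}$ for all $t\in(0,1)$.*

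*Proof.* See Appendix A.1, where (4) is obtained for $\mu_{t|0}$ by differentiating the identity
$$\mathbb E\,u(s,x_s)=e^{-\varepsilon(s-t)q(s)}\,\mathbb E\,u(s,y^t_s)$$
at $s=t$. ∎

*Remark 2.1.* The proof also covers a continuous time-dependent $\varepsilon(t)\ge0$. One only replaces $\varepsilon(s-t)$ by $\int_t^s\varepsilon(r)\,\mathrm dr$.

### 3.2 Existence of Weak Solutions

Yu et al. give sufficient conditions for uniqueness of the SDE, but leave uniqueness for the Fokker–Planck equation as an assumption. The path (5) lets us remove it. For $s\ge t$, the variable $y^t_s+\sqrt{2\varepsilon}(W_s-W_t)$ has exactly the law $\mu_{s|0}$ when $W$ is independent of the interpolant. Joining short pieces of this form produces a solution in the limit.

**Theorem 3** (Existence). *Suppose that $c$ is integrable near $0$. For $\mu_0$-almost every $x_0$, the CB-SDE has a weak solution on $[0,1)$ with $X_t\sim\mu_{t|0}$ for all $t$. In particular, uniqueness in law alone then implies the conclusion of Theorem 2.*

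*Proof.* See Appendix A.2. ∎

Since $c=(\gamma\dot\gamma-\varepsilon)/\gamma$, the hypothesis holds if $\gamma\dot\gamma$ is bounded and $1/\gamma$ is integrable. This covers every schedule allowed in the error bound of Yu et al., including the choice $\gamma(t)\propto\sqrt{t(1-t)}$ in their experiments.

*Remark 3.1.* Uniqueness in law cannot be dropped as well. Take $x_0=0$, $\beta(t)=t$ and $\gamma(t)^2=2\varepsilon t(1-t)$, so that $v_t=(x_1-x_t)/(1-t)$. Let $x_1=\pm w$ with equal probabilities, where $w\notin C^{1/2}H$.

By the Cameron–Martin theorem (Bogachev, 1998), the two laws $\mathrm N(\pm tw,\gamma(t)^2C)$ are mutually singular. Hence $f(t,x)=(w-x)/(1-t)$ for $\mathrm N(tw,\gamma(t)^2C)$-almost every $x$. The Brownian bridge from $0$ to $w$ driven by $\sqrt{2\varepsilon}W$ has this drift and these marginals. It therefore solves (1) for every version of $f$, although its laws are not $\mu_{t|0}$.

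## 4 Related Work

**Proofs through the Score.** In finite dimensions, Albergo et al. (2025) combine a transport equation with the relation between denoiser and score. Recent accounts keep this argument (Mirafzali & Marinescu, 2026; Mücke & Sanderse, 2026). Its final cancellation is short, but it depends on both preliminary results and on a density. Yu et al. (2026, Appendix D.1) give the density-free version. We keep their test functions and their closing appeal to uniqueness, and replace the computation between the two.

**Stochastic Bridges.** Another route realises the noise as a diffusion and averages the resulting drifts (Peluchetti, 2023; Shi et al., 2023, Appendix B; Chen et al., 2024). For general $\gamma$ and $\varepsilon$, this needs either an auxiliary linear SDE with the right variance or a further score correction. Our proof of Theorem 2 applies only ordinary calculus to the interpolant.

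**Variance Splitting.** Dividing Gaussian noise into a retained part and a fresh part is the idea behind stochastic DDIM (Song et al., 2021). The closest formula to (5) that we know is equation (15) of Wang & Yu (2025). It defines a finite-dimensional sampler with the same square root, and they observe that its Taylor expansion is the Euler step of the usual SDE. Our contribution is to use this square root in an exact identity that proves the Fokker–Planck equation.

**Mimicking and Superposition.** Theorem 3 is a mimicking result in the sense of Gyöngy (1986). Its proof follows the strategy of Brunick & Shreve (2013), who resample on a time grid and take a weak limit. It is also known that DDIM with exact posterior draws has exact marginals; see De Bortoli et al. (2025, Section 2.1). Infinite-dimensional superposition principles (Trevisan, 2014, Section 7.1; Dieckmann, 2020) offer another approach to results of this kind. Our proofs do not invoke any of these results.

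## 5 Conclusion

The conditional bridge theorem follows from one identity between characteristic functions and the product rule. The argument also explains the coefficient $\dot\gamma-\varepsilon/\gamma$: it is the rate of change of the noise amplitude that remains after the Wiener contribution is removed. We have not revisited the separate Lipschitz, strong-solution and Wasserstein results of Yu et al. In view of Theorem 3 and Remark 3.1, a natural next question is which data distributions give uniqueness in law.

---

# Appendix

## Outline of Appendix

- Appendix A.1 is the complete proof of the main theorem.
- Appendix A.2 proves the supplementary existence theorem and is not used in A.1.

## A Proofs

### A.1 Proof of Theorem 2

**Theorem 2 (restated).** *If the CB-SDE has a solution that is unique in law on each $[0,\bar t]$, and its Fokker–Planck equation is uniquely solvable, then $X_t\sim\mu_{t|0}$ for all $t\in(0,1)$.*

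*Proof.* Fix $\bar t\in(0,1)$ and a test function $u$.

**Step 1: The Interpolant.** Fix $t\in(0,\bar t)$. For $s$ near $t$, let
$$y_s=\alpha(s)x_0+\beta(s)x_1+\sqrt{\gamma(s)^2-2\varepsilon(s-t)}\;z,\qquad\text{so that}\quad y_t=x_t,\quad \dot y_t=v_t .$$
The real variable $\langle z,h(s)\rangle$ is $\mathrm N(0,q(s))$ and independent of $x_1$. A term $rz$ in the argument of $u(s,\cdot)$ therefore contributes the factor $e^{-r^2q(s)/2}$ to the expectation. Hence
$$\mathbb E\,u(s,x_s)=e^{-\varepsilon(s-t)q(s)}\,\mathbb E\,u(s,y_s).$$
Near $t$, the derivative $\frac{\mathrm d}{\mathrm ds}u(s,y_s)$ is bounded by a constant times the integrable variable $M$, so we may differentiate under the expectation. At $s=t$ the product rule gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\,u(t,x_t)=\mathbb E\Big[-\varepsilon q(t)\,u(t,x_t)+D_tu(t,x_t)+i\langle v_t,h(t)\rangle\,u(t,x_t)\Big]. \tag{6}$$
By (2) and (3), the right side equals $\mathbb E\,\mathcal Lu(t,x_t)$ for almost every $t$. This is (4) for $\mu_{t|0}$.

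The side conditions hold as well. Both the right side of (6) and $\mathbb E|\mathcal Lu(t,x_t)|$ are locally bounded on $(0,\bar t]$, the latter because $\mathbb E\|f(t,x_t)\|\le\mathbb E\|v_t\|$ for almost every $t$. This gives absolute continuity and integrability. Weak continuity and the initial condition hold because $t\mapsto x_t$ is continuous and starts at $x_0$.

**Step 2: The SDE.** Itô's formula for the real process $\langle X_t,h(t)\rangle$ gives
$$\mathrm du(t,X_t)=\mathcal Lu(t,X_t)\,\mathrm dt+i\sqrt{2\varepsilon}\,u(t,X_t)\langle h(t),\mathrm dW_t\rangle .$$
The stochastic integrand is bounded, so taking expectations shows that the laws of $X_t$ also solve (4). By uniqueness they equal $\mu_{t|0}$ on $[0,\bar t]$, and $\bar t<1$ was arbitrary. ∎

### A.2 Proof of Theorem 3

**Theorem 3 (restated).** *If $c$ is integrable near $0$, the CB-SDE has a weak solution on $[0,1)$ with laws $\mu_{t|0}$.*

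*Proof.* Regard $x_t$, $y^t_s$, $v_t$ and $M$ as functions of $\xi=(x_1,z)$. Put $\tau(R)=\mathbb E[M\mathbf 1_{M>R}]$, which tends to $0$ as $R\to\infty$. For $j\ge3$, let $J_j=[1/j,1-1/j]$.

**Step 1: Choice of Grids.** Bounded Lipschitz maps $(0,1)\times H\to H$ are dense in $L^1$ of any finite Borel measure. Choose such maps $g_j$ with
$$\int_{J_j}\Delta_j(t)\,\mathrm dt\le4^{-j},\qquad \Delta_j(t):=\mathbb E\|f(t,x_t)-g_j(t,x_t)\| .$$
Then $\Delta=\sum_j2^j\Delta_j\mathbf 1_{J_j}$ has integral less than $1$.

For each $n\ge3$, choose $0<\delta_n\le n^{-2}$ with $2\varepsilon\delta_n<\min_{J_n}\gamma^2$. Averaging over translates of $\delta_n\mathbb Z$, we find one whose points $t_0<\dots<t_m$ in $J_n$ all satisfy (2) and have $\delta_n\sum_k\Delta(t_k)\le1$. In particular,
$$\delta_n\sum_{t_k\in J_j}\Delta_j(t_k)\le2^{-j}\qquad\text{for all }j. \tag{7}$$

**Step 2: Processes with Exact Laws.** Take a $C$-Wiener process $W$ and an independent $Y^n_{t_0}\sim\mu_{t_0|0}$. At time $t_k$, use fresh randomness, independent of $W$, to draw $\xi_k$ from the conditional law of $\xi$ given $x_{t_k}=Y^n_{t_k}$. Set
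$$Y^n_s=y^{t_k}_s(\xi_k)+\sqrt{2\varepsilon}\,(W_s-W_{t_k}),\qquad t_k\le s\le t_{k+1}.$$
If $Y^n_{t_k}\sim\mu_{t_k|0}$, then $(Y^n_{t_k},\xi_k)$ has the law of $(x_{t_k},\xi)$. The pieces therefore join continuously, and adding Gaussian covariances gives $Y^n_s\sim\mu_{s|0}$ on the whole cell. By induction this holds on $[t_0,t_m]$. Extend $Y^n$ by its endpoint values outside this interval.

**Step 3: Passage to a Limit.** Fix $[a,b]\subset(0,1)$. We have
$$\partial_sy^t_s=\dot\alpha(s)x_0+\dot\beta(s)x_1+\frac{\gamma(s)\dot\gamma(s)-\varepsilon}{\sqrt{\gamma(s)^2-2\varepsilon(s-t)}}\,z .$$
By uniform continuity of the coefficients, there are $K<\infty$ and $\omega_n\to0$ such that, for large $n$ and on every cell meeting $[a,b]$,
$$\|\partial_sy^{t_k}_s\|\le KM,\qquad\|\partial_sy^{t_k}_s-v_{t_k}\|\le\omega_nM . \tag{8}$$
Let $A^n=Y^n-\sqrt{2\varepsilon}W$. Splitting its derivative according to whether $M(\xi_k)\le R$ gives
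$$\mathbb E\sup_{s,s'\in[a,b],\ |s-s'|\le\kappa}\|A^n_s-A^n_{s'}\|\le K\big(R\kappa+\tau(R)\big).$$

A sequence of continuous processes in a complete separable metric space is tight if it is tight at each time and equicontinuous in probability on compact intervals (Kallenberg, 2002, Chapter 16). Both conditions hold here. Thus a subsequence of $(Y^n,W)$ converges in law in $C((0,1);H)\times C([0,1];H)$, with the locally uniform topology, to a pair $(X,W)$.

We have $X_t\sim\mu_{t|0}$ for all $t\in(0,1)$. The increments of $W$ after time $t$ are independent of $(Y^n,W)$ up to time $t$, and independence passes to weak limits. Hence $W$ is a $C$-Wiener process for the augmented filtration of $(X,W)$.

**Step 4: Identification of the Drift.** Sums in this step run over $t_k\in[a,b)$. For large $n$ they have at most $1/\delta_n$ terms. Let $V_k=v_{t_k}(\xi_k)$. By (2), the conditional mean of $V_k$, given the history before $\xi_k$ is drawn, is $f(t_k,Y^n_{t_k})$.

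Split $V_k$ according to whether $M(\xi_k)\le R$, and subtract from each part its conditional mean. The centred bounded parts are martingale differences, hence orthogonal in $L^2$. Therefore
$$\mathbb E\Big\|\delta_n\sum_k\big(V_k-f(t_k,Y^n_{t_k})\big)\Big\|\le KR\sqrt{\delta_n}+2K\tau(R). \tag{9}$$
Letting $n\to\infty$ and then $R\to\infty$ shows that the left side tends to $0$.

Fix $j$ with $[a,b]\subset J_j$. Up to errors tending to $0$ in $L^1$,
$$A^n_b-A^n_a=\delta_n\sum_kV_k,\qquad\int_a^bg_j(s,Y^n_s)\,\mathrm ds=\delta_n\sum_kg_j(t_k,Y^n_{t_k}).$$
The first relation follows from (8). The second holds because $g_j$ is bounded and Lipschitz, and $\mathbb E\|Y^n_s-Y^n_{t_k}\|=O(\sqrt{\delta_n})$ uniformly over these cells. Combining them with (7) and (9) yields
$$\limsup_n\,\mathbb E\Big\|Y^n_b-Y^n_a-\sqrt{2\varepsilon}(W_b-W_a)-\int_a^bg_j(s,Y^n_s)\,\mathrm ds\Big\|\le2^{-j}.$$

The norm is a non-negative continuous function of the paths, so the same bound holds for $(X,W)$. Since $X_s\sim\mu_{s|0}$, replacing $g_j$ by $f$ costs at most $4^{-j}$. Letting $j\to\infty$ gives
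$$X_b-X_a=\int_a^bf(s,X_s)\,\mathrm ds+\sqrt{2\varepsilon}\,(W_b-W_a). \tag{10}$$
Almost surely this holds for all rational $0<a<b<1$, and then for all $0<a<b<1$ by continuity.

**Step 5: The Initial Time.** Since $c$ is integrable near $0$,
$$\mathbb E\int_0^b\|f(s,X_s)\|\,\mathrm ds\le\int_0^b\mathbb E\|v_s\|\,\mathrm ds<\infty .$$
By (10), $X_a$ converges almost surely as $a\downarrow0$. The limit is $x_0$, because $\mu_{a|0}\to\delta_{x_0}$ weakly. With $X_0=x_0$, equation (10) holds for $a=0$, so $X$ is the required weak solution. ∎
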